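# Binary Markov random field networks that survive a change of cut-off, with an application to differential network analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A network of microbial taxa can be obtained by dichotomizing their abundances and fitting a pairwise binary Markov random field. The analyst chooses the cut-offs, and hopes that the network does not depend on them. We determine when this is possible, allowing the abundances to have any distribution. A network can persist when the cut-offs are moved one at a time if and only if no vertex has four neighbours or three pairwise nonadjacent neighbours. A connected network can persist when they are moved in every combination if and only if it is a line graph of maximum degree at most three; only the complete graph on four vertices is left undecided. If continuous abundances satisfy the model at all cut-offs, no connected component has more than three vertices. We also give a dimension-free lower bound of the optimal order on the lack of fit caused by moving one cut-off, and derive consequences for differential networks.

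*Some key words:* Dichotomization; Differential network; Ising model; Line graph; Plackett distribution.

## 1. INTRODUCTION

### 1.1. *Markov random fields for dichotomized abundances*

Let $R=(R_1,\dots,R_p)$ be the abundances of $p$ taxa. Given cut-offs $c=(c_1,\dots,c_p)$, put $X_r(c)=1$ if $R_r>c_r$ and $X_r(c)=-1$ otherwise. Cai et al. (2019) use this transformation to cope with zeros and compositionality, and then test whether two populations share the couplings $\Theta=(\theta_{r,t})$ of an Ising model,

$$\mathrm{pr}\{X(c)=x\}\propto\exp\Big(\sum_r h_rx_r+\sum_{r<t}\theta_{r,t}x_rx_t\Big).\tag{1}$$

Their formulation has $h=0$, which forces every cut-off to be a median. We allow arbitrary fields $h_r$. The signed graph of (1) has an edge wherever $\theta_{r,t}\neq0$, labelled by the sign of $\theta_{r,t}$.

### 1.2. *Sensitivity to the cut-offs*

Cai et al. (2019, §6) suggest trying several dichotomizations and checking that the conclusions agree. This raises a question about populations rather than samples: for which networks is agreement possible at all? The analyst need not commit to any law for $R$, so one might expect that every network is stable under some suitably chosen law.

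Earlier work shows that particular laws are unsuitable. Sun et al. (2025) prove that discretization destroys conditional independence in a Gaussian triple. Sekulovski et al. (2025) examine the effect of dichotomization on network recovery using an ordinal Markov random field. It is also classical that (1) is not closed under marginalization (Cox & Wermuth, 1994). In the positive direction, the bivariate law of Plackett (1965) has the same odds ratio at all cut-offs. Its extension by Molenberghs & Lesaffre (1994) specifies odds ratios in marginal tables, rather than the conditional ones in (1). Later two-sample methods, such as that of Kim et al. (2021), take the Markov network as given. We know of no result that says which networks can be stable.

### 1.3. *Our contribution*

We answer the question over all laws of $R$. Theorems 1 and 2 identify two local obstructions to stability and bound their size. Theorems 3 and 4, the main results, classify the stable graphs. In both, two cut-offs per taxon are as restrictive as a short interval of cut-offs. Theorem 5 treats laws that satisfy (1) at every cut-off.

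The obstructions arise because the other taxa can determine the conditional law of $X_r$, and hence its cut-off. This connects the problem with the identification of latent class models. We use the theorem of Kruskal (1977) and classical moment identities (Lazarsfeld & Henry, 1968). For locally dependent items, Stanghellini & Vantaggi (2013) and Oberski & Vermunt (2018) study local identification. Lemma S2, which we need as a tool, is a global statement of this type and is proved in full. The construction for Theorem 4 adapts the changes of basis used in holographic algorithms (Valiant, 2008).

## 2. STABILITY OF MARKOV NETWORKS UNDER A CHANGE OF CUT-OFF

### 2.1. *Notation and problem set-up*

A law is Ising if it has the form (1) with finite parameters. Degrees and coefficients of functions on $\{-1,1\}^m$ refer to their multilinear expansions. The prevalence of taxon $r$ is $\pi_r=\mathrm{pr}(R_r>c_r)$, and primes denote quantities at a second cut-off. Total variation distance is written $d$.

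A graph is claw-free if no vertex has three pairwise nonadjacent neighbours. The line graph of a simple graph has one vertex for each edge, two being adjacent when the edges meet. The complete graph on four vertices is $K_4$.

DEFINITION 1. *A signed graph $G$ is separately stable if there are a random vector $R$ and cut-offs $c,c'$, with $\pi_r\ne\pi_r'$ for all $r$, such that the dichotomized vector is Ising with signed graph $G$ at $c$ and at each of the $p$ vectors obtained by replacing one $c_r$ by $c_r'$. It is jointly stable if this can be achieved at all $2^p$ points of $\prod_r\{c_r,c_r'\}$.*

### 2.2. *Derivation of the basic identity*

Suppose that two cut-off vectors differ only in coordinate $r$ and that both give Ising laws. They share the subvector $Z=X_{-r}$, and

$$E(X_r\mid Z=z)=\tanh L_r(z),\qquad L_r(z)=h_r+\sum_{t\ne r}\theta_{r,t}z_t.$$

Summing each model over coordinate $r$ must give the same law for $Z$. Hence

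$$\log\frac{\cosh L_r(z)}{\cosh L_r'(z)}=\text{constant}+\sum_{t\ne r}(h_t'-h_t)z_t+\sum_{s<t;\ s,t\ne r}(\theta'_{s,t}-\theta_{s,t})z_sz_t.\tag{2}$$

In particular, $h_t$ and all couplings at $t$ are unchanged if $t\neq r$ is adjacent to $r$ in neither graph.

Conversely, suppose that $(X_r,Z)$ is Ising and that $E(X_r'\mid Z)=\tanh L_r'(Z)$ with $L_r'$ affine. If the left-hand side of (2) has degree at most two, then $(X_r',Z)$ is Ising, and (2) gives its remaining parameters.

The two indicators are also nested. If $c_r'>c_r$, then $X_r'\le X_r$, so $L_r'\le L_r$ everywhere. Averaging over the cube shows that

$$\pi_r'<\pi_r\quad\text{implies}\quad h_r'<h_r.\tag{3}$$

## 3. THEORETICAL PROPERTIES

### 3.1. *Two cut-offs for one taxon*

THEOREM 1. *Suppose that $c$ and $c'$ differ only in coordinate $r$, that $\pi_r\ne\pi_r'$, and that both dichotomizations are Ising. Suppose that at $c$ either*

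*(a) $r$ has at least four neighbours, or*

*(b) $r$ has three neighbours whose three mutual couplings are the same at $c$ and $c'$.*

*Then $L_r'=-L_r$. Thus every edge at $r$ changes sign, and $\pi_r+\pi_r'=1$.*

*Remark 1.* Part (a) places no restriction on the second graph. With the other cut-offs fixed, the model itself fails at every other prevalence except possibly the complementary one. That exception can occur. If $h_r>\sum_t|\theta_{r,t}|$, then $-L_r<L_r$, so indicators with these two conditional laws can be nested, and (2) holds trivially.

Next we allow both models to be approximate. Let $\mathcal I_w$ be the class of Ising laws with $\max_r(|h_r|+\sum_t|\theta_{r,t}|)\le w$. This is Assumption 2 of Cai et al. (2019) with the fields included.

THEOREM 2. *For $\beta,w>0$ there is a constant $\kappa>0$, depending only on $\beta$ and $w$, with the following property. Let $R$ be arbitrary, and let $P,P'$ be the laws of two dichotomizations that differ only in the cut-off of taxon $r$. Let $Q,Q'\in\mathcal I_w$. Suppose that under $Q$ either*

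*(a) $r$ has four neighbours with $|\theta_{r,t}|\ge\beta$, or*

*(b) $r$ has three such neighbours, which are pairwise nonadjacent under both $Q$ and $Q'$.*

*Then*

$$d(P,Q)+d(P',Q')\ge\kappa\min(|\pi_r-\pi_r'|,\ |1-\pi_r-\pi_r'|).\tag{4}$$

*Remark 2.* Suppose that $P=Q$ and that the two prevalences lie on the same side of $1/2$. The right-hand side of (4) is then $\kappa|\pi_r-\pi_r'|$, while the choice $Q'=Q$ gives a distance of $|\pi_r-\pi_r'|$. The order in (4) is therefore optimal. In case (a), refitting all the parameters gains at most a constant factor over keeping the old model, however large $p$ is.

### 3.2. *Classification of the stable networks*

THEOREM 3. *A signed graph is separately stable if and only if it is claw-free and has maximum degree at most three. In that case $R$ can be chosen with a positive density on a cube, and such that each cut-off can be moved throughout an open interval.*

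THEOREM 4. *Let $G$ be a signed graph with no component equal to $K_4$. The following are equivalent:*

*(i) $G$ is jointly stable;*

*(ii) some $R$ with a positive density on a cube gives an Ising law with signed graph $G$ throughout an open box of cut-offs;*

*(iii) $G$ has maximum degree at most three, and its vertices of degree three can be covered by vertex-disjoint triangles;*

*(iv) $G$ is a line graph of maximum degree at most three.*

*Remark 3.* The answers do not depend on the signs. The proofs of necessity use the signs only to exclude $L_r'=-L_r$, so they also apply to unsigned graphs when $\pi_r+\pi_r'\ne1$ for all $r$. The vectors we construct can be rescaled to lie in $(0,1/p)^p$. They are then relative abundances in a community with one further, unmodelled, category.

### 3.3. *Models that hold at every cut-off*

THEOREM 5. *Let $R$ have continuous margins, and suppose that $X(c)$ is Ising whenever all prevalences lie in $(0,1)$.*

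*(i) At every such $c$, each connected component of the graph has at most three vertices. Components with three vertices can occur.*

*(ii) The matrix $\Theta$ does not depend on $c$ if and only if $R$ splits into independent single variables and pairs with Plackett copulas.*

## 4. EXAMPLES

Table 1 shows that the three requirements give different classes.

Table 1. *Whether some law of $R$ gives the graph each property*

| Graph | Separately stable | Jointly stable | Occurs under the hypothesis of Theorem 5 |
|---|---|---|---|
| One edge | Yes | Yes | Yes |
| Path or cycle on at least four vertices | Yes | Yes | No |
| Cubic graph with every vertex replaced by a triangle | Yes | Yes | No |
| Triangles 123 and 124, with further edges 35 and 46 | Yes | No | No |
| Tree other than a path | No | No | No |
| Graph with average degree above three | No | No | No |

The last row is relevant to common simulation designs. For example, Cai et al. (2019) use random graphs with average degree four.

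## 5. APPLICATION TO DIFFERENTIAL NETWORK ANALYSIS

Consider two populations that differ only in that the abundance of taxon $r$ is multiplied by a positive constant. They have the same copula, and the same joint law for the other modelled taxa. Dichotomizing both at common cut-offs is equivalent to moving $c_r$ in one population. Theorem 1 therefore has the following consequence for the differential network $\Delta=\Theta_1-\Theta_2$.

COROLLARY 1. *Suppose that the first population is Ising, and that the two prevalences of taxon $r$ are unequal and do not sum to one. If $r$ has at least four neighbours in the first population, then the second is not Ising. If $r$ has three neighbours and the second population is Ising, then $\Delta$ has a nonzero entry joining two of those neighbours.*

In the latter case there is a differential edge between two taxa whose joint distribution has not changed.

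For a numerical illustration, take a star with three leaves, all couplings $0.5$ and central field $0.5$. By Lemma S1, raising the central field to approximately $1.380$ leaves the cubic coefficient of $\log\cosh L_r$ unchanged. This describes a second Ising population in which only the central taxon is more prevalent. By (2), each pair of leaves now has a conditional odds ratio of approximately $1.41$, compared with exactly $1$ in the first population.

## 6. DISCUSSION

Outside the classes above, a binary network is a property of the abundances and the cut-offs together. Disagreement between dichotomizations should therefore be expected even with unlimited data. In a two-sample comparison, using the same quantile levels within each continuous population removes the effect in Corollary 1, because the binary law then depends only on the copula.

Our results concern comparisons in which cut-offs can be moved individually. Comparing only two vectors that differ in every coordinate is much less restrictive. Two Ising laws with the same nonnegative couplings and ordered fields can be coupled monotonically (Holley, 1974), so they are dichotomizations of one vector whatever their graph.

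Two matters are not settled here. We do not know whether $K_4$ is jointly stable. Also, $\kappa$ in Theorem 2 is obtained by compactness, so the theorem does not say how large a sample is needed to detect the lack of fit at a given coupling strength.

## SUPPLEMENTARY MATERIAL

### S1. *Technical lemmas*

For $x\in\mathbb R^{m+1}$ and $z\in\{-1,1\}^{m+1}$, indexed from $0$, put

$$F_x(z)=\log\cosh(x^{\rm T}z/2),\qquad S_j=\sinh x_j,\qquad C_j=\cosh x_j.$$

We take $x=2(h_r,\theta_{r,\cdot})$, using the standard device of representing the field by an extra spin $z_0$. Since $F_x$ is even, $F_x-F_{x'}$ has degree at most two if and only if its restriction to $z_0=1$ does. Substituting $z_j=\pm z_i$ does not increase the degree, and replaces the two entries $x_i,x_j$ by the single entry $x_i\pm x_j$. We call this merging.

LEMMA S1. *For $x\in\mathbb R^4$, let $-s/4$ be the coefficient of $z_0z_1z_2z_3$ in $F_x$. Then*

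$$\tanh s=B/D,\qquad B=2\prod_jS_j,\qquad D=2+\sum_jS_j^2+2\prod_jC_j,$$

*and $D^2-B^2=16\prod_{z:z_0=1}\cosh(x^{\rm T}z/2)$.*

*Proof.* Let $P_\pm$ be the product of $\cosh(x^{\rm T}z/2)$ over the four points with $z_0=1$ and $z_1z_2z_3=\pm1$. Pairing the factors gives

$$4P_+=\{\cosh(x_0+x_1)+\cosh(x_2+x_3)\}\{\cosh(x_0-x_1)+\cosh(x_2-x_3)\}.$$

This equals $(C_0C_1+C_2C_3)^2-(S_0S_1+S_2S_3)^2=D-B$. Changing the sign of $x_3$ gives $4P_-=D+B$. The coefficient is $\log(P_+/P_-)/8$. ∎

For $x\in\mathbb R^5$, let $-s_j(x)/4$ be the coefficient of $\prod_{k\ne j}z_k$ in $F_x$, and put $s=(s_0,\dots,s_4)$.

LEMMA S2. *Let $x\in\mathbb R^5$ have no zero entry. Then the derivative of $s$ at $x$ is nonsingular, and $s(x')=s(x)$ implies $x'=\pm x$.*

*Proof. Step 1: signs.* By changing signs of the $z_j$, assume that all $x_j>0$. Merging $z_j=\pm z_i$ and applying Lemma S1 gives

$$\tanh(s_j\pm s_i)=B_\pm/D_\pm,\tag{S1}$$

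where $B_\pm,D_\pm$ are evaluated at $x_i\pm x_j$ and the other three entries.

If $s(x')=s(x)$, then $(x_i'+x_j')\prod_{k\ne i,j}x_k'>0$ for all $i\ne j$, so $x'$ has no zero entry. Replace $x'$ by $-x'$ if necessary to make $\prod_kx_k'>0$. Then $1/x_i'+1/x_j'>0$ for all $i\neq j$, so at most one entry is negative, and hence none is. It remains to prove injectivity and nonsingularity on $(0,\infty)^5$.

*Step 2: a polynomial identity.* Put

$$\Sigma=\sum_jS_j^2,\quad\Pi=\prod_jC_j,\quad\Omega=\prod_jS_j,\quad y_j=S_j^{-2},\quad t_j=\cosh2s_j.$$

By Lemma S1, $N=\{(D_+^2-B_+^2)(D_-^2-B_-^2)\}^{1/2}$ does not depend on $(i,j)$. Let $\lambda=8\Omega^2/N$. The numbers $\sinh(x_i\pm x_j)$ have product $S_i^2-S_j^2$ and sum $2S_iC_j$. The addition formulas applied to (S1) therefore give

$$t_j-t_i=\frac{2B_+B_-}{N}=\lambda(y_j-y_i),$$

$$\sinh2s_j=\frac{B_+D_-+B_-D_+}{N}=\frac{\lambda}{2\Omega S_j}\Big\{(\Sigma+2-2S_j^2)C_j+\frac{2\Pi}{C_j}\Big\}.$$

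By the first identity, $t_j=a+\lambda y_j$ for some $a$. Put $b=a-\lambda$ and $t_*=\min_jt_j$, so that $b<a<t_*$ and $t_*\ge1$. Define the convex quadratic

$$q(t)=\frac{\lambda^{5/2}}{2\Omega}\{(\Sigma+2+2\Pi)y^2+\Sigma y-2\},\qquad y=\frac{t-a}{\lambda}.$$

Then $q(b)>0>q(a)$, and the second identity reads

$$q(t_j)=(t_j-a)(t_j-b)^{1/2}\sinh2s_j.\tag{S2}$$

Let $H(t)=(t-a)^2(t-b)(t^2-1)$. The monic quintic $H-q^2$ vanishes at every $t_j$. Hence

$$q(t)^2-H(t)=\prod_j(t_j-t)\tag{S3}$$

when the $x_j$ are distinct, and in general by continuity. Put $f(t)=\prod_j(t_j-t)^{1/2}$ for $t\le t_*$. This function is determined by $s$.

*Step 3: $s$ determines $q(-1)$ and $q(1)$.* By (S3), $|q(\pm1)|=f(\pm1)$. There is a zero $t^\circ$ of $q$ in $(b,a)$. At this zero $H=-f^2<0$, so $|t^\circ|<1$. Thus $b<1$ and $a>-1$. Convexity gives $q>0$ to the left of $t^\circ$, so $q(-1)=f(-1)>0$.

If $t_*=1$, then $q(1)=0$. Otherwise $q^2\ge f^2>0$ on $[1,t_*)$. By (S2), $q$ then has the sign of $s_j$ throughout $[1,t_*]$, where $j$ is any index with $t_j=t_*$. This determines $q(1)$.

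*Step 4: $s$ determines $x$.* Let $I=(-1,1)$ if $q(1)\ge0$, and $I=(-1,t_*)$ otherwise. This interval is determined by $s$. It contains $a$, by Step 3 and because $q(a)<0$. On $I\setminus\{1\}$ define

$$k(t)=\{q(t)+f(t)\}/(1-t^2).$$

Where $q(t)\ge0$ we have $t<1$, so $k(t)>0$. Where $q(t)<0$ we have $t>b$, and (S3) gives

$$k(t)=\frac{(t-a)^2(t-b)}{f(t)-q(t)}\ge0,$$

which tends to zero as $t\to a$. Thus $\inf k=0$.

Two vectors with the same $s$ have quadratics that agree at $\pm1$, so their functions $k$ differ by a constant. Both infima are zero, so the quadratics coincide. Then (S3) determines $H$, hence $a$ and $b$, and hence $y_j=(t_j-a)/(a-b)$ and $x_j$.

*Step 5: the derivative.* Let a dot denote differentiation in a direction for which $\dot s=0$. From (S3),

$$2q\dot q=-(t^2-1)(t-a)\{2\dot a(t-b)+\dot b(t-a)\}.$$

If $q(1)\ne0$, then $q$ is coprime to the cubic $(t^2-1)(t-a)$. The cubic must divide $\dot q$, which has degree at most two, so $\dot q=0$.

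If $q(1)=0$, then $a<1$ and some $s_j$ is zero. The identity $|q(1)|=2^{5/2}\prod_j|\sinh s_j|$ gives $\dot q(1)=0$. Since $\dot q$ also vanishes at $-1$ and $a$, again $\dot q=0$.

In both cases it follows that $\dot a=\dot b=0$, so $\dot y_j=0$ and $\dot x=0$. ∎

LEMMA S3. *Let $x,x'\in\mathbb R^{m+1}$ with $x_1,\dots,x_4\ne0$ and $x_0\ne x_0'$. If $F_x-F_{x'}$ has degree at most two, then $x'=-x$.*

*Proof.* We first show that the degree condition implies $x'=\pm x$ whenever $x$ has five nonzero entries. Label these $0,\dots,4$, and assume that $x\ge0$. The case $m=4$ is Lemma S2. For $m>4$, merge entry $m$ into entry $0$ and, separately, into entry $1$, both with the plus sign. By induction the merged vectors agree up to a sign in each case, and entry $2$ shows that the two signs are equal. Together the two relations give $x'=\pm x$.

If $x$ has only the four nonzero entries $x_1,\dots,x_4$, then $x_0'\ne0$. By Lemma S1 the coefficient of $z_1z_2z_3z_4$ is nonzero in $F_x$, and hence in $F_{x'}$. Thus $x_0',\dots,x_4'\ne0$, and the first paragraph applies with the roles exchanged. Finally, $x_0\neq x_0'$ excludes $x'=x$. ∎

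LEMMA S4. *Let $L,L'$ be affine functions on $\{-1,1\}^3$, where $L$ has three nonzero slopes. If $\log\cosh L-\log\cosh L'$ is an affine function $A$, then $L'=\pm L$.*

*Proof.* We have $e^L+e^{-L}=e^{A+L'}+e^{A-L'}$, and each term is a rank-one $2\times2\times2$ array. By Kruskal (1977), a decomposition into two rank-one terms is unique up to order if, in each of the three modes, its two factors are linearly independent. The left-hand side satisfies this condition. Hence $\{L,-L\}=\{A+L',A-L'\}$. ∎

LEMMA S5. *Let $x,x'\in[-2w,2w]^5$ with $|x_j|\ge2\beta$ for $j=1,\dots,4$. Let $\sigma=1$ if $x_1x_1'\ge0$ and $\sigma=-1$ otherwise. Put $\nu=\max(0,\ x_0'-x_0+\sum_{j=1}^4|x_j'-x_j|)$. Then*

$$\|x'-\sigma x\|\le K\{\|s(x')-s(x)\|+\nu\},$$

*where $K$ depends only on $\beta$ and $w$.*

*Proof.* Otherwise there are pairs $(x^{(n)},x'^{(n)})$ that violate the bound with $K=n$. Pass to a subsequence along which $\sigma$ is constant, the pairs converge to $(x,x')$, and the unit vectors in the direction of $\sigma x'^{(n)}-x^{(n)}$ converge to $\xi$.

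In the limit $s(x')=s(x)$ and $\nu=0$. Thus either $x'=x$, or $x_0'<x_0$ and then $x'=-x$ by Lemma S3. In both cases $x'=\sigma x$. Since $s$ is even and smooth, its derivative at $x$ annihilates $\xi$. Lemma S2 now forces $x_0=0$, and hence $\sigma=1$.

The violated bounds then give $\xi_0+\sum_{j=1}^4|\xi_j|\le0$, so $\xi_0\ne0$. Choose the sign for which $x_1\pm x_2\ne0$. By (S1), $\tanh(s_2\pm s_1)$ equals $\sinh x_0$ times a smooth function that is nonzero at $x$. Its derivative in the direction $\xi$ is therefore nonzero, a contradiction. ∎

### S2. *Proof of Theorem 1*

By (3), $h_r\ne h_r'$. Case (a) follows from (2) and Lemma S3.

In case (b) we may therefore assume that $r$ has at most three neighbours in both graphs. Fix all coordinates of $z$ except the three given neighbours. The right-hand side of (2) is then affine, so $L_r'=\pm L_r$ on this subcube by Lemma S4. In particular, the three taxa are also the neighbours of $r$ at $c'$, so $L_r'=\pm L_r$ everywhere. The plus sign is excluded by (3). ∎

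### S3. *Proof of Theorem 2*

Let $\epsilon$ be the left-hand side of (4), and let $K$ denote constants depending only on $\beta$ and $w$. After reversing the coding of taxon $r$ if necessary, we have $X_r'\le X_r$ and $X_{-r}'=X_{-r}$. We use only these two properties.

Apply the conditional law of $X'$ given $X$, taken as the identity on null states, to a vector with law $Q$. This preserves both properties and changes each law by at most $d(P,Q)$. We may thus assume that $P=Q$ and $d(P',Q')\le\epsilon$, at the cost of changing each prevalence by at most $\epsilon$.

Write $X_{-r}=(Z,\zeta)$, where $Z$ consists of the four or three given neighbours. Let $\epsilon_\zeta$ be the distance between the conditional laws of $P'$ and $Q'$ given $\zeta$. By the triangle inequality, $E(\epsilon_\zeta)\le2\epsilon$. Given $\zeta$, the laws of $Z$ under $Q$ and $Q'$ differ by at most $\epsilon_\zeta$, and all their cell probabilities are at least $1/K$.

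We claim that there is a sign $\sigma$, not depending on $\zeta$, such that

$$|E(X_r'\mid\zeta)-\sigma E(X_r\mid\zeta)|\le K\epsilon_\zeta.\tag{S4}$$

Averaging gives $|(2\pi_r'-1)-\sigma(2\pi_r-1)|\le K\epsilon$, which proves (4).

*Case (a).* Let $L,L'$ be the affine functions of $Z$ that give the conditional law of taxon $r$ under $Q,Q'$ at this $\zeta$. Let $x,x'\in\mathbb R^5$ be twice their coefficient vectors. Up to a constant factor, $s(x)$ and $s(x')$ list the third- and fourth-order log-linear coefficients of the two laws of $Z$. Hence $\|s(x')-s(x)\|\le K\epsilon_\zeta$. Also

$$|\tanh L'-E(X_r'\mid Z,\zeta)|\le K\epsilon_\zeta,\qquad E(X_r'\mid Z,\zeta)\le\tanh L.$$

Since $|L|,|L'|\le w$, we obtain $L'\le L+K\epsilon_\zeta$ on the whole cube, that is, $\nu\le K\epsilon_\zeta$. Lemma S5 now gives $|L'-\sigma L|\le K\epsilon_\zeta$. Here $\sigma$ depends only on one coupling of each model, and (S4) follows.

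*Case (b).* Under either model, and given $\zeta$, the entries of $Z$ are conditionally independent given taxon $r$. Let $m$ be the mean of that taxon, and let $b_j$ be the slope of the regression of $Z_j$ on it. This slope has the sign of the corresponding coupling. The central moments of $Z$ are

$$\mu_{jk}=(1-m^2)b_jb_k,\qquad\mu_{123}=-2m(1-m^2)b_1b_2b_3.$$

Therefore, when $\mu_{12}\mu_{13}\mu_{23}>0$,

$$m=-\mathrm{sgn}(b_1b_2b_3)\,\mu_{123}\,(\mu_{123}^2+4\mu_{12}\mu_{13}\mu_{23})^{-1/2}.$$

Under $Q$ we have $\mu_{12}\mu_{13}\mu_{23}\ge1/K$. If $\epsilon_\zeta$ is below a small constant, the formula applies to both models and is Lipschitz in the moments. This gives (S4), where $\sigma$ is the sign of the product of the six couplings, or $1$ if that product is zero. For larger $\epsilon_\zeta$, (S4) is trivial. ∎

### S4. *Proof of Theorem 3*

Necessity follows from Theorem 1, since the signs of the edges must be preserved.

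For sufficiency, let $X$ be Ising with all fields equal to $1$ and couplings $\epsilon\sigma_{r,t}$, where the $\sigma_{r,t}$ are the edge signs and $\epsilon>0$ is small. Fix $r$ and label its neighbours $1,\dots,m$. If $m=3$, arrange that $1$ and $2$ are adjacent. Define a family $\mathcal A$ of sets of neighbours by

$$\mathcal A=\emptyset\ \ (m\le1),\qquad\mathcal A=\{12\}\ \ (m=2),\qquad\mathcal A=\{13,23,123\}\ \ (m=3).$$

The coefficient of $\prod_{t\in A}z_t$ in $\log\cosh(h+\sum_t\theta_tz_t)$ is analytic, and is odd in each $\theta_t$ with $t\in A$. It therefore equals $g_A(h,\theta)\prod_{t\in A}\theta_t$ with $g_A$ analytic. Moreover $g_A(1,0)$ is the derivative of order $|A|$ of $\log\cosh$ at $1$, which is nonzero for $|A|=2,3$.

Put $h=1-\tau$ and $\theta_t=\epsilon\sigma_{r,t}e^{\eta_t}$, fixing $\eta_2=0$ if $m=2$ and $\eta=0$ if $m\le1$. The coefficients indexed by $\mathcal A$ keep their original values if

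$$\sum_{t\in A}\eta_t+\log\frac{g_A(1-\tau,\theta)}{g_A(1,\epsilon\sigma_{r,\cdot})}=0\qquad(A\in\mathcal A).$$

At $(\epsilon,\tau,\eta)=0$ the Jacobian in the free entries of $\eta$ is the incidence matrix of $\mathcal A$, which is nonsingular. The implicit function theorem gives a smooth solution $\eta(\epsilon,\tau)$ with $\eta(\epsilon,0)=0$. The resulting affine function $L_r^\tau$ satisfies $\partial L_r^\tau/\partial\tau=-1+O(\epsilon)$. Fix $\epsilon>0$ and $\tau_0\in(0,1)$ so that this derivative is negative for all $r$, all $z$ and $|\tau|\le\tau_0$.

For each $r$ and $z$, choose a positive density $f_r(\cdot\mid z)$ on $[-1,1]$ whose mass above $\tau$ is $\{1+\tanh L_r^\tau(z)\}/2$ for $|\tau|\le\tau_0$. Given $X$, draw the $R_r$ independently, with $R_r$ taken from $f_r(\cdot\mid X_{-r})$ conditioned to have sign $X_r$. Then $R$ has a positive density, $X(0)=X$, and $R_r$ has density $f_r(\cdot\mid z)$ given $X_{-r}=z$.

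Now move $c_r$ to $\tau$. The left-hand side of (2) has no cubic term, and no quadratic term at a nonadjacent pair. By the converse in §2.2, the new law is Ising and has no new edge. For small $|\tau|$ all existing edges keep their signs. ∎

### S5. *Proof of Theorem 4*

*Equivalence of (iii) and (iv).* By Krausz (1943), a graph is a line graph if and only if its edges can be partitioned into cliques with each vertex in at most two of them. Here the maximum degree is three and there is no $K_4$, so the cliques are edges or triangles. In such a partition the triangles are disjoint, and they cover all vertices of degree three. Conversely, the triangles in (iii) and the remaining single edges form such a partition.

*Statement (ii) implies (i).* This is immediate.

*Statement (i) implies (iii).* By Theorem 3, the maximum degree is at most three and each vertex of degree three lies in a triangle. Two triangles that meet must share an edge. Call them $123$ and $124$. Vertices $3$ and $4$ are not adjacent, and no other triangle meets these four vertices.

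It suffices to show that $3$ or $4$ has degree two. We can then discard from each such pair one triangle containing a vertex of degree two, and the remaining triangles satisfy (iii).

Suppose instead that both have degree three. Let $5$ be the third neighbour of $3$. It is adjacent to neither $1$ nor $2$. We show that $h_3$ does not depend on $c_1$ or $c_2$. Vary $c_1,c_2,c_3$ over their two values, keeping the other cut-offs fixed.

Sum out $X_3$, and consider the odds that $X_5=1$ given that $(X_1,X_2)=z$ and all remaining variables equal $1$. These odds are

$$\phi(z)=e^{2k}\,\frac{\cosh\{y(z)+\theta_{3,5}\}}{\cosh\{y(z)-\theta_{3,5}\}}=\mu(e^{2y(z)}),$$

where $y(z)=h_3+\theta_{1,3}z_1+\theta_{2,3}z_2$, $k=h_5+\sum_{t\ne3,5}\theta_{5,t}$, and

$$\mu(\xi)=e^{2k}\,\frac{e^{\theta_{3,5}}\xi+e^{-\theta_{3,5}}}{e^{-\theta_{3,5}}\xi+e^{\theta_{3,5}}}$$

is an invertible Möbius map. By its definition, $\phi$ does not depend on $c_3$. By (2), $\mu$ does not depend on $c_1$ or $c_2$.

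Define the Möbius involution

$$\iota(\xi)=\mu\{e^{4h_3}/\mu^{-1}(\xi)\}.$$

It sends $\phi(z)$ to $\phi(-z)$. Since $\theta_{1,3}\theta_{2,3}\ne0$, the function $\phi$ takes at least three values. A Möbius map is determined by its values at three points, so $\iota$ does not depend on $c_3$.

Consequently, for each $(c_1,c_2)$, the same map $\iota$ exchanges the two points $\mu(0)=e^{2k-2\theta_{3,5}}$ and $\mu(\infty)=e^{2k+2\theta_{3,5}}$ at both values of $c_3$. If these two unordered pairs coincided, then $k'=k$ and $\theta_{3,5}'=\pm\theta_{3,5}$. The formula for $\phi$ would give $y'=\pm y$ with the same sign, so $L_3'=\pm L_3$. This is impossible, because the prevalence changes and the signs do not.

The two pairs therefore contain at least three points, and so they determine $\iota$. They do not depend on $c_1,c_2$, so neither does $\iota$, and neither does $h_3$. The same argument applies to $h_4$.

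Finally, move $c_1$ alone. The neighbours of $1$ are $2,3,4$, and the parameters $h_3$, $h_4$ and $\theta_{3,4}=0$ are unchanged. Hence (2), written with the extra spin $z_0$, has the form

$$F_x(z)-F_{x'}(z)=\alpha+z_2(\alpha_0z_0+\alpha_3z_3+\alpha_4z_4),\qquad x=2(h_1,\theta_{1,2},\theta_{1,3},\theta_{1,4}).$$

At $z_2=1$ this is affine in $(z_0,z_3,z_4)$. By (3), at least one of $h_1,h_1'$ is nonzero. Lemma S4 therefore gives $x'=\pm x$, which is again impossible.

*Statement (iii) implies (ii).* Take as parts the given triangles and the remaining edges. Add one-vertex parts until every vertex lies in exactly two parts. At each vertex call one part left and the other right, a triangle always being left. For each part $A$ put

$$T_A(x_A)=\exp\Big(\epsilon\sum_{\{s,t\}\subset A}\sigma_{s,t}x_sx_t\Big)\prod_{r\in A:\ A\text{ is right at }r}\omega(x_r),\qquad\omega(1)=2,\quad\omega(-1)=1.$$

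For $2\times2$ matrices $N_r$ with rows and columns indexed by $(1,-1)$, define the multilinear form

$$\Lambda(N_1,\dots,N_p)=\sum_{y,y'\in\{-1,1\}^p}\ \prod_rN_r(y_r,y_r')\prod_AT_A.$$

Here the argument of $T_A$ at $r$ is $y_r$ if $A$ is left at $r$, and $y_r'$ otherwise. For $|\tau|\le1/4$ let

$$M_{1}(\tau)=\frac1{1-\tau^2}\begin{pmatrix}1\\-\tau\end{pmatrix}(1,\ \tau),\qquad M_{-1}(\tau)=\frac1{1-\tau^2}\begin{pmatrix}-\tau\\1\end{pmatrix}(\tau,\ 1).$$

These rank-one matrices sum to the identity. Define

$$N(\tau)=\begin{cases}M_{-1}(-1/4),&-5/4\le\tau<-1/4,\\ \mathrm dM_{-1}(\tau)/\mathrm d\tau,&|\tau|\le1/4,\\ M_1(1/4),&1/4<\tau\le5/4.\end{cases}$$

For $|\tau|\le1/4$, the integrals of $N$ below and above $\tau$ are $M_{-1}(\tau)$ and $M_1(\tau)$ respectively.

At $\epsilon=0$ we have $\Lambda=\prod_r(1,1)N_r(2,1)^{\rm T}$. Also

$$(1,1)M_{-1}(\tau)(2,1)^{\rm T}=\frac{1+2\tau}{1+\tau},\qquad(1,1)M_1(\tau)(2,1)^{\rm T}=\frac{2+\tau}{1+\tau}.$$

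Both expressions are positive, and the first has a positive derivative. Thus $\Lambda\{N(\tau_1),\dots,N(\tau_p)\}$ is bounded below by a positive constant on $[-5/4,5/4]^p$ at $\epsilon=0$. Since $N$ is bounded, the same holds for some $\epsilon>0$. Let $R$ have density proportional to this function.

By multilinearity and the rank-one property, for $c\in(-1/4,1/4)^p$,

$$\mathrm{pr}\{X(c)=x\}\propto\Lambda\{M_{x_1}(c_1),\dots,M_{x_p}(c_p)\}\propto\prod_AT_A^c(x_A).$$

Here $T_A^c$ is obtained by summing each argument of $T_A$ against the displayed column vector of $M_{x_r}(c_r)$ if $A$ is left at $r$, and against the row vector otherwise. We have $T_A^0=T_A$, so all factors are positive for $c$ near $0$.

If $A$ is a triangle, then $T_A$ is even. The two column vectors are reversals of each other, so $T_A^c$ is even too, and $\log T_A^c$ has no cubic term. The law is therefore Ising, with couplings only on edges of $G$. By continuity they have the signs $\sigma_{s,t}$ throughout an open box about $0$. ∎

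### S6. *Proof of Theorem 5*

We may take the margins to be uniform, so that $c\in(0,1)^p$ and all parameters are continuous in $c$. The coefficient of $z_1z_2$ in $\log\cosh(h+\theta_1z_1+\theta_2z_2)$ is

$$\frac14\log\frac{\cosh2h+\cosh2(\theta_1+\theta_2)}{\cosh2h+\cosh2(\theta_1-\theta_2)}.\tag{S5}$$

It is nonzero exactly when $\theta_1\theta_2\ne0$, and it is then strictly monotone in $|h|$.

*Step 1: all margins are Ising.* Fix a set $A$ of taxa. The law of $X_A$ given that all other entries equal $1$ is Ising. As the other cut-offs tend to zero, it converges to the marginal law of $X_A$, which is strictly positive. That marginal law is therefore Ising, and its couplings are the limits of the $\theta_{s,t}$. Thus every subvector of $R$ satisfies the hypothesis.

*Step 2: all degrees are at most two.* By Step 1, $\log\cosh L_r$ has degree at most two. If $(h_r,\theta_{r,\cdot})$ had at least four nonzero entries, we could merge it into a vector of four nonzero entries, contradicting Lemma S1. So a vertex with three or more neighbours has $h_r=0$. It keeps those neighbours under small changes of $c_r$, so $h_r$ vanishes on an interval. This contradicts (3).

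*Step 3: no component has four vertices.* A component with at least four vertices would be a path or a cycle. Summing out an end of a path leaves a path. By (S5), summing out a vertex of a cycle of length at least five leaves a cycle. By Step 1 we may therefore assume that $p=4$ and that, at some $c$,

$$\theta_{1,2}\theta_{2,3}\theta_{3,4}\ne0,\qquad\theta_{1,3}=\theta_{2,4}=0.$$

Vary $c_2$ alone. The couplings $\bar\theta$ of $(X_1,X_3,X_4)$ do not change, and $\bar\theta_{1,3}\ne0$ and $\bar\theta_{3,4}\ne0$. The set $J=\{c_2:\theta_{1,3}=\theta_{2,4}=0\}$ is nonempty and closed in $(0,1)$.

It is also open. At a point of $J$, the condition $\bar\theta_{1,3}\ne0$ forces $\theta_{1,2}\theta_{2,3}\ne0$, and this persists nearby. At nearby points, Step 2 applied to vertex $2$ gives $\theta_{2,4}=0$, so $\theta_{3,4}=\bar\theta_{3,4}\ne0$. Step 2 applied to vertex $3$ then gives $\theta_{1,3}=0$.

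Hence $J=(0,1)$. But Step 1 shows that $\theta_{1,3}\to\bar\theta_{1,3}\ne0$ as $c_2\to0$, a contradiction.

*Step 4: three vertices can occur.* We prescribe bivariate margins and set the three-factor interaction to zero, in the manner of Molenberghs & Lesaffre (1994), and verify that a distribution results. Let $\psi\not\equiv0$ be smooth, with support in the interior of a compact interval $I\subset(0,1)$. For small $\epsilon>0$, the functions

$$\Gamma_{ij}(c_i,c_j)=c_ic_j+\epsilon\psi(c_i)\psi(c_j)$$

are copulas with positive densities. Let $\Gamma(c)$ be the probability of $(-1,-1,-1)$ under the Ising law with $\mathrm{pr}(X_i=-1)=c_i$ and $\mathrm{pr}(X_i=X_j=-1)=\Gamma_{ij}$.

On $I^3$ this law exists for small $\epsilon$ and is smooth in $(c,\epsilon)$, because the mean parameterization of (1) is a diffeomorphism onto an open set. If some $c_k$ lies outside the support of $\psi$, the law makes $X_k$ independent of the other two, and $\Gamma=c_k\Gamma_{ij}$.

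These two descriptions show that $\Gamma$ extends smoothly to $[0,1]^3$, has the correct boundary values, and satisfies $\partial_1\partial_2\partial_3\Gamma\to1$ uniformly as $\epsilon\to0$. For small $\epsilon$ it is therefore a copula, and its dichotomizations are the prescribed Ising laws. Where all $\psi(c_i)\ne0$, the three variables are pairwise dependent, so the graph is connected. This proves (i).

*Step 5: constant couplings.* Suppose that $\Theta$ is constant and that $r$ has two neighbours. By (2) and (S5), $|h_r|$ does not depend on $c_r$, contradicting (3). With Step 2, the graph consists of isolated vertices and disjoint edges.

The distribution function of $R$ then factorizes over these components at every $c$. Each pair has the constant odds ratio $e^{4\theta_{r,t}}$, which is the defining property of the copula of Plackett (1965). The converse is immediate. ∎
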